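\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Le}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[theorem]{Remark}

\begin{document}
\title{\Large\bf How many quadratic forms are needed to estimate Pearson's degrees of freedom in high-dimensional split-plot designs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Tests in high-dimensional split-plot designs are often calibrated with Pearson's degrees of freedom $f_P$, which are estimated from a subsample of bilinear forms in the observations. We determine how many evaluations of such forms a ratio-consistent estimator needs. The observations are normal, and consistency is required uniformly over all dimensions, hypothesis matrices and covariance matrices with $f_P\le f$, where $f\to\infty$. Let $n$ be the smallest group size and $\Upsilon$ the number of evaluations. With the forms used by Sattler and Pauly, estimation is possible if and only if $f=o(\min(n^3,\Upsilon^{3/2}))$, even when each form is chosen in view of the earlier results. The same threshold holds for arbitrary linear functions of the Gram matrix that are chosen in advance. If linear functions may be chosen adaptively, it becomes $f=o(\min(n^3,n\Upsilon,\Upsilon^2))$, and two rounds attain it. Thus, given enough subjects, the critical number of evaluations is $\sqrt{f}$, whereas random subsampling needs more than order $f$ for mean-square consistency. The lower bounds come from a comparison of noisy Wishart matrices with Gaussian matrices under adaptive queries.
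\end{abstract}

\noindent\textbf{Keywords:} High-dimensional, quadratic forms, split-plot designs, subsampling, lower bounds, Wishart matrices.

\section{MOTIVATION AND INTRODUCTION}\label{int}

In a split-plot design, several groups of subjects are measured repeatedly. When the number of measurements is large, hypotheses on the means are commonly tested with a standardized quadratic form. \cite{peb} and \cite{sp18} take its critical value from a standardized $\chi^2$ distribution with Pearson's degrees of freedom $f_P$. \cite{sp22} extend this approach to groups of different dimensions.

The expensive part is the estimation of $f_P$. It involves the trace of the third power of an unknown matrix, for which these authors use U-statistics with very many summands. \cite{sp22} therefore evaluate only a random subset of the summands. Their simulations use a thousand summands per subject for this trace, ten times as many as for the second trace. They ask for a ratio-consistent estimator of $f_P$ and obtain the weaker property $1/\hat f_P-1/f_P\to0$, which suffices for their asymptotic level. This leaves open how far the balance between accuracy and computation can be improved.

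We answer this question for ratio-consistency under normality, in the worst case over dimensions, hypotheses and covariance matrices. Random subsampling has a relative mean squared error of at least $f_P$ divided by the number of summands. A block arrangement of the same forms reduces the critical number of evaluations to $f_P^{2/3}$, and no adaptive choice among these forms does better. Allowing linear combinations does not help either, as long as they are chosen in advance. Both together reduce the critical number to $\max(f_P^{1/2},f_P/n)$, where $n$ is the smallest group size, and this is optimal. In all cases $n$ must be large compared with $f_P^{1/3}$.

Several parts of this picture have predecessors. Incomplete U-statistics and their designs go back to \cite{blom}; see \cite{ma} for recent constructions. Trace estimators based on cycles were analysed by \cite{kv}. The threshold $n^3$ is that of the comparison between Wishart and Gaussian matrices by \cite{jl} and \cite{bder}. \cite{bbh} treat this comparison when a fixed set of entries is revealed, and \cite{bb} study fixed edge queries to random geometric graphs for low-degree tests. \cite{lw} prove lower bounds for fixed linear sketches of Gaussian matrices with a low-rank signal. Our results for evaluations chosen in advance are close to these works.

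The main contribution is the pair of matching lower bounds for \emph{adaptive} procedures, including the trade-off between subjects and evaluations. We are not aware of earlier bounds of this kind for the Wishart comparison. That adaptivity can reduce the number of linear measurements of a matrix polynomially was shown, for testing positive semidefiniteness, by \cite{nsw}. Our two-round estimator combines a step of power iteration with the random probing of \cite{hut}.

Section~\ref{mod} describes the model and the procedures under comparison. Section~\ref{est} contains the estimators and the lower bounds, and Section~\ref{ex} a numerical example. After a conclusion, all proofs are given in the appendix.

\section{\textsc{Statistical Model and Hypotheses}}\label{mod}

As in \cite{sp22}, we observe independent vectors
\[
X_{i,j}\sim\mathcal N_{d_i}(\mu_i,\Sigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,
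\]
with positive definite $\Sigma_i$. Put $N=\sum_i n_i$, $D=\sum_i d_i$ and $n=\min_i n_i$. The hypothesis is $T\mu=0$, where $\mu$ is the pooled mean vector and $T\neq0$ is a symmetric idempotent $D\times D$ matrix with blocks $T_{ir}\in\R^{d_i\times d_r}$. Let
\[
V_N=\bigoplus_{i=1}^a\frac N{n_i}\Sigma_i,\qquad p_j=\tr\big((TV_NT)^j\big),\qquad f_P=\frac{p_2^3}{p_3^2}\ge1 .
\]
The test compares the standardized version of $N\overline X^\top T\overline X$ with a quantile of $K_{f_P}$, where $K_f=(\chi^2_f-f)/\sqrt{2f}$. For given sample sizes, $\cP(f)$ denotes the set of all choices of $d_i$, $T$, $\mu_i$ and $\Sigma_i$ with $f_P\le f$. In particular, the dimensions are not restricted by the sample sizes.

For index vectors $\ell_1,\ell_2$ with $\ell_{1,i}\ne\ell_{2,i}$ for all $i$, let $Z_{(\ell_1,\ell_2)}\in\R^D$ have the blocks $\sqrt{N/n_i}\,(X_{i,\ell_{1,i}}-X_{i,\ell_{2,i}})$. Further, define the $N\times N$ Gram matrix $\Gamma$ by
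\[
\Gamma_{(i,j),(r,l)}=\frac N{\sqrt{n_in_r}}\,X_{i,j}^\top T_{ir}X_{r,l}.
\]
We distinguish two ways of accessing the data.
\begin{itemize}
\item A \emph{simple evaluation} returns one number $Z_{(\ell_1,\ell_2)}^\top TZ_{(\ell_3,\ell_4)}$. All trace estimators of \cite{sp22} are built from these.
\item A \emph{linear evaluation} returns $\tr(U\Gamma)$ for an arbitrary symmetric matrix $U$. This includes simple evaluations, and also forms $Y^\top TY'$ in which each block of $Y$ and $Y'$ is a linear combination of the observations of its group.
\end{itemize}
A \emph{procedure with budget} $\Upsilon$ knows $a$, $n_i$, $d_i$, $T$ and $f$, and may use independent random numbers. It learns about the data only through at most $\Upsilon$ evaluations, whose results it may process in any measurable way. It is \emph{fixed} if all evaluations are chosen before any result is seen. It is \emph{adaptive} if each choice may depend on the earlier results. To the four resulting classes we assign the quantity
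\begin{equation}\label{eff}
\cE=\begin{cases}
\min(n^3,\Upsilon^{3/2})&\text{for fixed simple, adaptive simple and fixed linear procedures},\\
\min(n^3,n\Upsilon,\Upsilon^2)&\text{for adaptive linear procedures}.
\end{cases}
\end{equation}
In asymptotic statements, $f\to\infty$, while $a$, the $n_i$ and $\Upsilon$ may vary with $f$ in any way. Throughout, $C$ denotes universal constants.

\section{Estimators and their asymptotics}\label{est}

The subsampling estimator $A_3^\star(m)$ of \cite{sp18,sp22} averages the kernel
\[
\tfrac18\,Z_{(\ell_1,\ell_2)}^\top TZ_{(\ell_3,\ell_4)}\cdot Z_{(\ell_3,\ell_4)}^\top TZ_{(\ell_5,\ell_6)}\cdot Z_{(\ell_5,\ell_6)}^\top TZ_{(\ell_1,\ell_2)}
\]
over $m$ independent random choices of six distinct subjects in each group. It uses three simple evaluations per summand.

A better use of the budget lets each evaluation enter many summands. Choose integers $1\le R\le k$ with $R+2k\le n/2$. From disjoint pairs of subjects, form $R+2k$ vectors $Z_{(\ell_1,\ell_2)}/\sqrt2$ and call them $Y_1,\dots,Y_R$, $Y'_1,\dots,Y'_k$ and $Y''_1,\dots,Y''_k$. They are independent and $\mathcal N_D(0,V_N)$ distributed, whatever $\mu$ is. Set
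\[
\hat p_2=\frac1{Rk}\sum_{r=1}^R\sum_{j=1}^k(Y_r^\top TY'_j)^2,\qquad
\hat p_3=\frac1{Rk^2}\sum_{r=1}^R\sum_{j,l=1}^k Y_r^\top TY'_j\cdot Y_j'^\top TY''_l\cdot Y_l''^\top TY_r ,
\]
and $\hat f_P=\hat p_2^3/\hat p_3^2$. A fixed simple procedure obtains these with $2Rk+k^2$ evaluations. An adaptive linear procedure needs only $2Rk+R$. In a first round it evaluates $c_{rj}=Y_r^\top TY'_j$ and $c'_{rl}=Y_r^\top TY''_l$. In a second round it evaluates the $R$ forms in
\begin{equation}\label{tworound}
\hat p_3=\frac1{Rk^2}\sum_{r=1}^R\Big(\sum_{j=1}^kc_{rj}Y'_j\Big)^\top T\Big(\sum_{l=1}^kc'_{rl}Y''_l\Big).
\end{equation}

\begin{Le}\label{var}
The estimators $A_3^\star(m)$ (for $n\ge6$), $\hat p_2$ and $\hat p_3$ are unbiased for $p_3$, $p_2$ and $p_3$. Moreover:
\begin{itemize}
\item[a)] $\Var(A_3^\star(m))\ge(p_2^3+6p_2p_4+3p_3^2+16p_6)/m$. In particular, $\Var(A_3^\star(m)/p_3)\ge f_P/m$.
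\item[b)] The variance of $\hat p_3$ is
\begin{equation}\label{exact}
2p_6\Big(\frac1R+\frac2k\Big)+(p_2p_4+p_3^2+2p_6)\Big(\frac2{Rk}+\frac1{k^2}\Big)+\frac{p_2^3+3p_2p_4+4p_6}{Rk^2}.
\end{equation}
\item[c)] $\Var(\hat p_2/p_2)\le 8/R$ and $\Var(\hat p_3/p_3)\le 18/R+11f_P/(Rk^2)$.
\end{itemize}
\end{Le}

The next theorem limits what any procedure can achieve. Write $\psi(x)=\sqrt x+x^2$.

\begin{theorem}\label{lower}
Let $\kappa>1$ and $f\ge66\kappa^2\max\big(2\kappa,\kappa/(\kappa-1)\big)$. For all sample sizes and every procedure $\hat f$ with budget $\Upsilon$ from one of the four classes,
\[
\inf_{\cP(f)}P\Big(\frac1\kappa\le\frac{\hat f}{f_P}\le\kappa\Big)\le\frac12+C\Big(1-\frac1\kappa\Big)\,\psi\Big(\frac{\kappa^2\cE}{f}\Big),
\]
with $\cE$ from \eqref{eff}. The bound already holds over the semi-high-dimensional designs with $T=I_D$, $\mu=0$, $d_i=1$ outside a smallest group, and unrestricted dimension in that group.
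\end{theorem}

If $\cE=o(f)$, it is therefore impossible even to locate $f_P$ up to a constant factor with probability bounded above $1/2$. Together with Lemma~\ref{var}, this gives the exact thresholds.

\begin{theorem}\label{iff}
Let $f\to\infty$ and consider one of the four classes. It contains procedures with budget $\Upsilon$ for which $\hat f/f_P\to1$ in probability, uniformly over $\cP(f)$, if and only if
\[
f/\cE\to0 .
\]
In this case $\hat f_P$ has this property for suitable $R$ and $k$. For adaptive linear procedures it is computed in the two rounds \eqref{tworound}.
\end{theorem}

\begin{re}\leavevmode
\begin{itemize}
\item[1)] Ratio-consistency has a direct meaning for the critical value. With $z$ the standard normal $(1-\alpha)$ quantile, the $(1-\alpha)$ quantile of $K_f$ is $z+\frac{\sqrt2}3(z^2-1)f^{-1/2}+O(f^{-1})$. For $f_P\to\infty$ and $z^2\ne1$, ratio-consistency thus makes the estimation error in this quantile negligible compared with Pearson's correction itself. It is not needed for an asymptotically correct level.
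\item[2)] The saving in \eqref{tworound} does not come from counting an expensive operation as one evaluation. Both rounds together need $O(RkD)$ arithmetic operations and $2R$ multiplications of a vector by $T$.
\item[3)] The lower bound is not tied to $T=I_D$. For $T=T_W\otimes I_d$ and a common covariance matrix, the entries of $\Gamma$ are known multiples of those of a Gram matrix of $N$ identically distributed vectors. Also, $f_P$ is a known multiple, between $1$ and $a$, of the corresponding quantity for that covariance matrix. The proof then applies with $N$ in place of $n$ and with constants depending on $a$.
\end{itemize}
\end{re}

Theorem~\ref{lower} rests on a statement about random matrices. Let $\mathbb S_n$ be the space of symmetric $n\times n$ matrices, with inner product $\langle U,U'\rangle=\tr(UU')$ and norm $\|\cdot\|$. Let $W,W_1,W_2,\dots$ be standard Gaussian elements of $\mathbb S_n$, and let $\Delta_l=(g_lg_l^\top-I_n)/\sqrt2$ with $g_l\sim\mathcal N_n(0,I_n)$, all independent. For integers $0\le r\le d$, put
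\begin{equation}\label{hybrid}
\Xi_r=W+\frac1{\sqrt d}\Big(\sum_{l=1}^r\Delta_l+\sum_{l=r+1}^dW_l\Big).
\end{equation}
So $\Xi_0$ is Gaussian, and $\Xi_d$ is a centred Wishart matrix plus Gaussian noise. Consider a randomized algorithm that asks for at most $q$ values $\langle U,\Xi\rangle$ of its input $\Xi$, possibly adaptively. Call it \emph{entrywise} if it asks only for single entries.

\begin{theorem}\label{wishart}
Let $\mathcal L_r$ be the law of the output of such an algorithm on input $\Xi_r$. Put $e=\min(n^3,q^{3/2})$ if the algorithm is entrywise or fixed, and $e=\min(n^3,nq,q^2)$ otherwise. Then, for all $0\le r,r'\le d$,
\[
\dtv(\mathcal L_r,\mathcal L_{r'})\le C\,\frac{|r-r'|}d\,\psi\Big(\frac ed\Big).
\]
\end{theorem}

\section{Example}\label{ex}

Suppose that $TV_NT$ has $1200$ equal nonzero eigenvalues, so that $f_P=1200$. We ask for an estimator of $p_3$ with relative variance at most $0.04$. The following numbers are calculated from Lemma~\ref{var}; no simulation is involved.

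\begin{center}
\begin{tabular}{lrrc}
\toprule
Estimator&Subjects per group&Evaluations&Relative variance\\
\midrule
$A_3^\star$&any number&more than $90\,000$&$\le0.040$\\
$\hat p_3$, fixed, $R=k=33$&$198$&$3267$&$0.039$\\
$\hat p_3$, two rounds, $R=8$, $k=71$&$300$&$1144$&$0.038$\\
$\hat p_3$, two rounds, $R=1$, $k=238$&$954$&$477$&$0.040$\\
\bottomrule
\end{tabular}
\end{center}

The last three rows show how additional subjects can replace evaluations. The choice $R=1$ works here because the spectrum is flat. If one eigenvalue dominates, the first term of \eqref{exact} forces $R$ to be large. Since $\hat p_3$ uses only disjoint pairs of subjects, it is designed to save evaluations and not to minimize the variance in very small groups.

\section{Conclusion}

For normal split-plot designs, we have determined the number of subjects and evaluations needed for uniformly ratio-consistent estimation of Pearson's degrees of freedom. With enough subjects, the critical budget is $f^{2/3}$ for the forms of \cite{sp22}, however they are selected. It is $f^{1/2}$ when linear functions of the Gram matrix may be chosen adaptively, and rounds beyond the second do not lower it.

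The results concern orders and not sharp constants. The lower bounds count evaluations of the Gram matrix and say nothing about procedures that inspect single coordinates. They also use a group of very large dimension, which produces the noise $W$ in \eqref{hybrid}. We have not shown that the adaptive bounds persist when $D$ is only of order $f$.

\section{Appendix}

\subsection{Proofs for the estimators}

\begin{proof}[Proof of Lemma~\ref{var}]
Let $Y,Y',Y''$ be independent $\mathcal N_D(0,\Omega)$ vectors, where $\Omega=TV_NT$ has eigenvalues $\lambda_s$. Each summand of $A_3^\star$ and of $\hat p_3$ is distributed as $h=Y^\top Y'\cdot Y'^\top Y''\cdot Y''^\top Y$. We have
\[
\E(h\mid Y,Y')=Y^\top Y'\cdot Y^\top\Omega Y',\qquad\E(h\mid Y)=Y^\top\Omega^2Y,\qquad\E h=p_3 .
\]
Diagonalizing $\Omega$ gives $\Var\E(h\mid Y)=2p_6$ and $\E\,\E(h\mid Y,Y')^2=p_2p_4+2p_3^2+6p_6$. Integrating out $Y''$ first,
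\begin{align*}
\E h^2&=\E\big[(Y^\top Y')^2\,(Y^\top\Omega Y)(Y'^\top\Omega Y')\big]+2\,\E\,\E(h\mid Y,Y')^2\\
&=\sum_s\lambda_s^2(p_2+2\lambda_s^2)^2+2(p_2p_4+2p_3^2+6p_6)=p_2^3+6p_2p_4+4p_3^2+16p_6 .
\end{align*}

a) Given the data, the summands of $A_3^\star(m)$ are independent, and their mean is the complete U-statistic $A_3$. Hence $\Var A_3^\star(m)=\Var(h)/m+(1-1/m)\Var A_3\ge\Var(h)/m$.

b) By the formulas above, the Hoeffding components of $h$ in one, two and three arguments have variances $2p_6$, $p_2p_4+p_3^2+2p_6$ and $p_2^3+3p_2p_4+4p_6$. Summing over three independent samples of sizes $R,k,k$ gives \eqref{exact}.

c) We have $p_6\le p_3^2$ and $p_4\le p_3^{4/3}$, so $p_2p_4/p_3^2\le f_P^{1/3}$. Since $R\le k$,
\[
\Var(\hat p_3/p_3)\le\frac6R+\frac{3(f_P^{1/3}+3)}{Rk}+\frac{8f_P}{Rk^2}.
\]
Now use $f_P^{1/3}/k\le1+f_P/k^2$. In the same way $\E\hat p_2=p_2$ and
\[
\Var\hat p_2=2p_4\Big(\frac1R+\frac1k\Big)+\frac{2p_2^2+2p_4}{Rk}\le\frac{8p_2^2}R.\qedhere
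\]
\end{proof}

\subsection{Proof of the comparison for adaptive queries}

We use Lindeberg's method and replace one $\Delta_l$ at a time by $W_l$. Gaussian interpolation has been used against adaptive algorithms before, for example by \cite{bs}. The following standard facts are needed.
\begin{itemize}
\item A polynomial $F$ of degree at most two in Gaussian variables satisfies $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for $p\ge2$ \citep[Chapter~5]{janson}.
\item A real martingale with $M_0=0$ satisfies $\E\max_tM_t^4\le C\,\E[M]^2$, where $[M]=\sum_t(M_t-M_{t-1})^2$ \citep{burk}.
\item The operator norm of $W$ satisfies $\E\|W\|_{\op}^2\le Cn$.
\end{itemize}

\paragraph{Preparations.}
By conditioning on its random numbers, we may assume that the algorithm is deterministic. We orthonormalize its questions successively, drop redundant ones and add further ones if necessary. It then asks for $\langle U_1,\Xi\rangle,\dots,\langle U_q,\Xi\rangle$ with orthonormal $U_1,\dots,U_q$, where now $q\le n(n+1)/2$. This preserves the properties of being entrywise or fixed and does not increase $e$. As $q\le n^2$, we now have $e=q^{3/2}$ or $e=q\min(n,q)$, and in both cases $e\ge q^{3/2}$. It suffices to compare the laws of the sequence of answers.

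Fix $S\in\mathbb S_n$ and let $P_S$ be this law for the input $S+W$. Until the end of Lemma~\ref{cubic}, $\E$ refers to $P_S$. Let $\mathcal F_t$ be generated by the first $t$ answers, so that $U_t$ is $\mathcal F_{t-1}$-measurable. Put
\[
\xi_t=\langle U_t,W\rangle,\qquad G_t=\sum_{s\le t}\xi_sU_s,
\]
and let $\Pi_t$ be the orthogonal projection of $\mathbb S_n$ onto the span of $U_1,\dots,U_t$. By induction, the conditional law of $W$ given $\mathcal F_t$ is Gaussian with mean $G_t$ and covariance $I-\Pi_t$. Thus $\xi_t$ is standard normal and independent of $\mathcal F_{t-1}$. Multiplying the conditional densities of the answers gives, for $\delta\in\mathbb S_n$,
\begin{equation}\label{lr}
\frac{dP_{S+\varepsilon\delta}}{dP_S}=\exp\Big(\varepsilon\langle\delta,G_q\rangle-\frac{\varepsilon^2}2\|\Pi_q\delta\|^2\Big).
\end{equation}

Define the Hermite polynomials by $\exp(\varepsilon x-\varepsilon^2v/2)=\sum_{j\ge0}\varepsilon^jH_j(x,v)/j!$, and set
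\[
h_{j,t}(\delta)=H_j\big(\langle\delta,G_t\rangle,\|\Pi_t\delta\|^2\big).
\]
The generating function yields
\begin{equation}\label{incr}
h_{j,t}(\delta)-h_{j,t-1}(\delta)=\sum_{i=1}^j\binom jiH_i(\xi_t,1)\,\langle U_t,\delta\rangle^i\,h_{j-i,t-1}(\delta).
\end{equation}
For $j\ge1$, the process $h_{j,t}(\delta)$ is therefore a martingale starting at zero.

Let $\Theta$ be either $\Delta$, a copy of $\Delta_1$, or $W'$, a copy of $W$, independent of everything else. Write $\E_\Theta$ for the expectation over $\Theta$ alone. In both cases $\E_\Theta\Theta=0$ and $\E_\Theta\langle U,\Theta\rangle^2=\|U\|^2$ for all $U\in\mathbb S_n$. Since $\|G_t\|^2\sim\chi^2_t$ and $\|\Pi_t\Theta\|^2=\sum_{s\le t}\langle U_s,\Theta\rangle^2$, the first fact above and Minkowski's inequality give
\begin{equation}\label{mom}
\E\,\E_\Theta\big(|\langle\Theta,G_t\rangle|+\|\Pi_t\Theta\|\big)^p\le Cq^{p/2}\quad(p\le8),\qquad
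\E\,\E_\Theta h_{j,t}(\Theta)^2\le Cq^j\quad(j\le4).
\end{equation}
We have to bound the averages $J_j^\Theta=\E_\Theta h_{j,q}(\Theta)$. The first lemma is a version of Bessel's inequality in which both the vector and the orthonormal system evolve in time.

\begin{Le}\label{bessel}
Every square integrable $\mathbb S_n$-valued $(\mathcal F_t)$-martingale with $M_0=0$ satisfies
\[
\sum_{t=1}^q\E\langle U_t,M_{t-1}\rangle^2\le\E\|M_q\|^2 .
\]
\end{Le}

\begin{proof}
Put $M_t^\perp=(I-\Pi_t)M_t$. As $\Pi_t$ is $\mathcal F_{t-1}$-measurable,
\begin{align*}
\E\|M_t^\perp\|^2&=\E\|(I-\Pi_t)M_{t-1}\|^2+\E\|(I-\Pi_t)(M_t-M_{t-1})\|^2\\
&\le\E\|M_{t-1}^\perp\|^2-\E\langle U_t,M_{t-1}\rangle^2+\E\|M_t-M_{t-1}\|^2 .
\end{align*}
Sum over $t$ and use $\sum_t\E\|M_t-M_{t-1}\|^2=\E\|M_q\|^2$.
\end{proof}

\begin{Le}\label{higher}
For $j\in\{4,5\}$ and both choices of $\Theta$, we have $\E(J_j^\Theta)^2\le Cq^{j-1}$.
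\end{Le}

\begin{proof}
By \eqref{incr} and the orthogonality of Hermite polynomials, for every $j\ge1$,
\begin{equation}\label{second}
\E(J_j^\Theta)^2=\sum_{t=1}^q\sum_{i=1}^j\binom ji^2i!\;\E\Big(\E_\Theta\big[\langle U_t,\Theta\rangle^ih_{j-i,t-1}(\Theta)\big]\Big)^2 .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{mom}, each term with $i\ge2$ is at most $Cq^{j-2}$. These terms contribute at most $Cq^{j-1}$.

For $i=1$, the inner expectation is $\langle U_t,M_{t-1}\rangle$ with the martingale $M_t=\E_\Theta[\Theta\,h_{j-1,t}(\Theta)]$. For every $U$ with $\|U\|=1$, the Cauchy--Schwarz inequality gives $\langle U,M_q\rangle^2\le\E_\Theta h_{j-1,q}(\Theta)^2$. Hence $\E\|M_q\|^2\le Cq^{j-1}$ by \eqref{mom}, and Lemma~\ref{bessel} completes the proof.
\end{proof}

Only the cubic term distinguishes between the classes of algorithms.

\begin{Le}\label{cubic}
We have $\E(J_3^\Delta)^2\le Ce$.
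\end{Le}

\begin{proof}
The third moments of $\Delta$ are $\E_\Delta\langle U,\Delta\rangle\langle U',\Delta\rangle\langle U'',\Delta\rangle=2^{3/2}\tr(UU'U'')$. With $\Lambda_t=G_t^2-\sum_{s\le t}U_s^2$, formula \eqref{second} becomes
\begin{equation}\label{J3}
\E(J_3^\Delta)^2=8\sum_{t=1}^q\E\Big[9\langle U_t,\Lambda_{t-1}\rangle^2+18\tr^2(U_t^2G_{t-1})+6\tr^2(U_t^3)\Big].
\end{equation}
The last term contributes at most $48q$. The process $\Lambda_t$ is a martingale with increments
\[
\xi_t(U_tG_{t-1}+G_{t-1}U_t)+(\xi_t^2-1)U_t^2 .
\]

\emph{General algorithms.} We have $\E\|G_t\|_{\op}^2\le\E\|G_t\|^2\le q$. Since $G_t=\E(W\mid\mathcal F_t)$, Jensen's inequality also gives $\E\|G_t\|_{\op}^2\le Cn$. Now $|\tr(U_t^2G_{t-1})|\le\|G_{t-1}\|_{\op}$, and by Lemma~\ref{bessel},
\[
\sum_t\E\langle U_t,\Lambda_{t-1}\rangle^2\le\E\|\Lambda_q\|^2\le\sum_t\big(4\,\E\|G_{t-1}\|_{\op}^2+2\big).
\]
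So \eqref{J3} is at most $Cq\min(n,q)$.

\emph{Entrywise algorithms.} Each $U_t$ is supported on one position $\{i,j\}$, and these positions are distinct. The matrix $U_t^2$ is diagonal and nonnegative with trace one. Hence $\tr^2(U_t^2G_{t-1})\le\max_s\xi_s^2$, whose mean is at most $(3q)^{1/2}$. For the first term of \eqref{J3}, the Cauchy--Schwarz inequality and the martingale inequality above give
\begin{equation}\label{bdg}
\sum_t\E\langle U_t,\Lambda_{t-1}\rangle^2\le2\sqrt q\Big(\sum_{i,j}\E\max_t\Lambda_{t,ij}^4\Big)^{1/2}\le C\sqrt q\Big(\E\sum_{i,j}[\Lambda_{ij}]^2\Big)^{1/2}.
\end{equation}
For $i\neq j$, we have $\Lambda_{t,ij}=\sum_lG_{t,il}G_{t,lj}$. Each product jumps at most once, from zero to its final value, and at most two products jump at the same time. If $O$ is the matrix with entries $G_{q,ij}^2$, it follows that $[\Lambda_{ij}]\le2(O^2)_{ij}$. Thus
\[
\sum_{i\neq j}[\Lambda_{ij}]^2\le4\|O^2\|^2\le4\|O\|^4\le4\Big(\sum_t\xi_t^4\Big)^2 .
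\]
The increments of $\Lambda_{t,ii}$ are $(\xi_t^2-1)(U_t^2)_{ii}$, so $\sum_i[\Lambda_{ii}]^2\le\big(\sum_t(\xi_t^2-1)^2\big)^2$. Both bounds have mean at most $Cq^2$. Therefore \eqref{bdg} and \eqref{J3} are at most $Cq^{3/2}$.

\emph{Fixed algorithms.} Here $J_3^\Delta$ is a third-order Gaussian chaos with deterministic coefficients, and
\[
\E(J_3^\Delta)^2=48\sum_{u,v,w=1}^q\tr^2(U_uU_vU_w).
\]
We imitate the separation of vertices of high and low degree that is used in counting triangles. The matrix $B=\sum_uU_u^2$ has trace $q$. Let $Q$ be its spectral projection for the eigenvalues above $\sqrt q$, which has rank at most $\sqrt q$, and let $\bar Q=I_n-Q$. Then
\[
\tr(U_uU_vU_w)=\tr(U_u\bar QU_vU_w)+\tr(U_uQU_v\bar QU_w)+\tr(U_uQU_vQU_w\bar Q)+\tr(U_uQU_vQU_wQ).
\]
In each of the first three terms, apply Bessel's inequality to the sum over the index whose matrix is not next to $\bar Q$. This bounds the sum of its squares by
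\[
\sum_{u,v}\|U_u\bar QU_v\|^2=\tr\big((\bar QB\bar Q)^2\big)\le q^{3/2}.
\]
For the last term, the same step gives the bound $\tr(B_Q^2)$ with $B_Q=\sum_u(QU_uQ)^2$. Let $x$ be a unit vector in the range of $Q$, and let $(y_i)$ be an orthonormal basis of that range. By Bessel's inequality,
\[
x^\top B_Qx=\sum_i\sum_u(y_i^\top U_ux)^2\le\operatorname{rank}Q\le\sqrt q .
\]
As $\tr B_Q\le q$, we get $\tr(B_Q^2)\le q^{3/2}$. Altogether $\E(J_3^\Delta)^2\le Cq^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{wishart}]
Fix $S$ and $\delta$, and let $\varepsilon>0$. Denote the likelihood ratio \eqref{lr} by $L$, and put
\[
L_5=\sum_{j=0}^5\frac{\varepsilon^j}{j!}h_{j,q}(\delta),\qquad\rho=\varepsilon\big(|\langle\delta,G_q\rangle|+\|\Pi_q\delta\|\big).
\]
The $j$th term of the Hermite series of $L$ is at most $c_j\rho^j$ in absolute value, where the $c_j$ are the Taylor coefficients of $\exp(x+x^2/2)$. If $\rho\le1$, this gives $|L-L_5|\le C\rho^6$. If $\rho>1$, then $L\ge0$ gives $L_5-L\le|L_5|\le C\rho^6$. Since $\E L=\E L_5=1$,
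\[
\E|L-L_5|=2\,\E(L_5-L)_+\le C\,\E\rho^6 .
\]
Now put $\delta=\Theta$ and average over $\Theta$. By \eqref{mom}, the density of $\E_\Theta P_{S+\varepsilon\Theta}$ with respect to $P_S$ differs from $\sum_{j\le5}\varepsilon^jJ_j^\Theta/j!$ by at most $C\varepsilon^6q^3$ in $L^1(P_S)$.

For $j\le2$ we have $J_j^\Delta=J_j^{W'}$, because $\Delta$ and $W'$ have the same mean and covariance. By symmetry, $J_3^{W'}=0$. Lemmas~\ref{higher} and~\ref{cubic} therefore give, uniformly in $S$,
\begin{equation}\label{swap}
\dtv\big(\E_\Delta P_{S+\varepsilon\Delta},\,\E_{W'}P_{S+\varepsilon W'}\big)\le C\big(\varepsilon^3\sqrt e+\varepsilon^4q^{3/2}+\varepsilon^5q^2+\varepsilon^6q^3\big).
\end{equation}
The matrices $\Xi_l$ and $\Xi_{l-1}$ differ in one summand. Condition on the other summands except $W$, and apply \eqref{swap} with $\varepsilon=d^{-1/2}$. With $x=e/d$ and $q^{3/2}\le e$, we obtain
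\[
\dtv(\mathcal L_l,\mathcal L_{l-1})\le\frac Cd\big(x^{1/2}+x+x^{4/3}+x^2\big)\le\frac Cd\,\psi(x).
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Proofs of the thresholds}

We use the following result of \cite{jl} and \cite{bder}: if $M/n^3\to\infty$, the total variation distance between the laws of $M^{-1/2}\sum_{l\le M}\Delta_l$ and $W$ tends to zero. It is needed only for fixed $n$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $n_1=n$, and put
\[
d=\Big\lfloor\frac f{33\kappa^2}\Big\rfloor,\qquad r_0=\Big\lceil\frac d\kappa\Big\rceil-1 .
\]
The assumption on $f$ gives $d\ge f/(66\kappa^2)\ge\max(2\kappa,\kappa/(\kappa-1))$. Hence
\begin{equation}\label{r0}
\frac d{2\kappa}\le r_0<\frac d\kappa,\qquad\frac{d-r_0}d\le2\Big(1-\frac1\kappa\Big).
\end{equation}

We construct one model for each $r\in\{r_0,d\}$. Let $b$ be a large integer and $\eta>0$ small. In both models take $T=I_D$, $\mu=0$ and $d_1=d+b^2$. For $i\ge2$, take $d_i=1$ and $(N/n_i)\Sigma_i=\eta$. Set
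\[
b_r=b-\frac r{\sqrt d},\qquad v_r=2-\frac rd,\qquad M_r=\Big\lfloor\frac{b_r^2}{v_r}\Big\rfloor\le b^2 .
\]
Let $(N/n)\Sigma_1$ be diagonal, with $r$ entries $d^{-1/2}$, with $M_r$ entries $b_r/M_r$, and with all remaining entries $\eta$. All limits below are taken as $\eta\to0$ first and then $b\to\infty$.

We have $p_2\to2$ and $p_3\to r/d^{3/2}$, so $f_P\to8d^3/r^2$. By \eqref{r0}, both limits are at most $32\kappa^2d<f$, and their ratio exceeds $\kappa^2$. Eventually, both models thus belong to $\cP(f)$, and their intervals $[f_P/\kappa,\kappa f_P]$ are disjoint.

The matrix $\Gamma$ is block diagonal. Its blocks for $i\ge2$ are independent of the first block $\Gamma_1$ and have the same law in both models, so we may count them among the random numbers of the procedure. The first block satisfies
\[
\frac{\Gamma_1-bI_n}{\sqrt2}\overset{\mathcal D}=\frac1{\sqrt d}\sum_{l=1}^r\Delta_l+\frac{b_r}{M_r}\sum_{l=r+1}^{r+M_r}\Delta_l+\eta\,\Psi ,
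\]
where $\Psi$ is independent of both sums and its law does not depend on $\eta$. The second sum has a density on $\mathbb S_n$ once $M_r\ge n$. The effect of $\eta\Psi$ in total variation therefore vanishes as $\eta\to0$. As $b\to\infty$, we have $b_r/\sqrt{M_r}\to\sqrt{v_r}$, so the middle term converges in total variation to $\sqrt{v_r}\,W$. This limit is distributed as $W+d^{-1/2}\sum_{l=r+1}^dW_l$. Hence $(\Gamma_1-bI_n)/\sqrt2$ converges in total variation to $\Xi_r$.

A linear evaluation amounts to one question about this matrix, and a simple evaluation to at most four entries. The procedure is thus an algorithm as in Theorem~\ref{wishart}, with $e\le8\cE$. The bound of that theorem is uniform over algorithms, so it does not matter that the procedure may change with the design. By \eqref{r0}, the laws of $\hat f$ in the two models have total variation distance at most
\[
C\Big(1-\frac1\kappa\Big)\psi\Big(\frac{8\cE}d\Big)+o(1)\le C\Big(1-\frac1\kappa\Big)\psi\Big(\frac{\kappa^2\cE}f\Big)+o(1).
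\]
The two intervals are disjoint, so the two success probabilities sum to at most one plus this distance. Passing to the limit proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iff}]
Suppose that $\cE/f$ is bounded along a subsequence. Choose $\kappa>1$ so close to one that the bound of Theorem~\ref{lower} is at most $3/4$ along it. The theorem applies for all large $f$ and excludes uniform ratio-consistency.

Conversely, let $\omega=\cE/f\to\infty$. By Lemma~\ref{var}\,c) and Chebyshev's inequality, it suffices to find admissible $R$ and $k$ with $R\to\infty$ and $Rk^2/f\to\infty$.

For the first three classes, take $R=k=\lfloor\min(n/6,\sqrt{\Upsilon/3})\rfloor$. The fixed simple procedure then needs $3k^2\le\Upsilon$ evaluations, and $Rk^2\ge\cE/C$ eventually.

For adaptive linear procedures, take
\[
k=\Big\lfloor\min\Big(\frac n6,\frac\Upsilon{3\omega^{1/4}}\Big)\Big\rfloor,\qquad R=\min\Big(k,\Big\lfloor\frac\Upsilon{3k}\Big\rfloor\Big).
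\]
Then $R+2k\le n/2$, and the two rounds need $2Rk+R\le\Upsilon$ evaluations. Each of $n^3$, $n\Upsilon$ and $\Upsilon^2$ is at least $\omega f$. Hence $k\to\infty$, and $R\to\infty$ because $\Upsilon/(3k)\ge\omega^{1/4}$. Finally, for large $f$,
\[
Rk^2\ge\frac1C\min(k^3,\Upsilon k)\ge\frac1C\min\Big(n^3,\frac{\Upsilon^3}{\omega^{3/4}},n\Upsilon,\frac{\Upsilon^2}{\omega^{1/4}}\Big)\ge\frac{\omega^{1/4}f}C .\qedhere
\]
\end{proof}

\end{document}
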